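# C-DIEGO Without a Common Start: The Consensus Threshold for Distributed, Streaming PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms for streaming Principal Component Analysis (PCA) let a network learn the dominant eigenvector of a covariance matrix without pooling its samples. The C-DIEGO algorithm of Zulqarnain, Gang, and Bajwa does this by averaging the nodes' Oja corrections. It never averages their estimates, and it starts every node from the same vector. This paper determines, up to an absolute constant, how many consensus rounds per iteration make the common start unnecessary. In units of the network's relaxation time, the answer is**

$$\Gamma=\log\frac{\lambda_1}{\lambda_2}+\min\left\{\sqrt{1-\frac{\lambda_3}{\lambda_1}},\ 1-\frac{\lambda_4}{\lambda_1}\right\},$$

**where the $\lambda_k$ are the covariance eigenvalues. Above this threshold, independently initialized nodes converge almost surely to the dominant eigenvector on every network. A constant factor below it, for every covariance matrix, there is a network on which a node converges to a wrong direction with positive probability. The asymptotic error for a fixed number of rounds is also computed.**

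***Index Terms*—Consensus, distributed learning, Oja's method, principal component analysis, synchronization on spheres**

## I. Introduction

When high-dimensional samples arrive continuously at many sites, it is often impractical to store them or send them to one machine. Oja's method [1] estimates the dominant principal component from one sample at a time, and its error after $t$ samples is $\mathcal O(1/\sqrt t)$ [2]. A network of $N$ nodes that can average exactly improves this rate to $\mathcal O(1/\sqrt{Nt})$ [3].

C-DIEGO [4] targets the same rate on an arbitrary connected network. Each node computes an Oja correction, the network applies $T_c$ consensus rounds to these corrections, and each node adds the result to its own estimate. The estimates themselves are never averaged. The analysis in [4] keeps them together by giving all nodes the same initial vector and letting $T_c$ grow like $T_{mix}\log(Nt)$, where $T_{mix}$ is the mixing time.

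This leaves open whether the algorithm can create agreement or only preserve it. *If each node picks its own initial vector, how many consensus rounds does C-DIEGO need?* We show that a fixed number suffices, and we determine it up to a constant factor. It depends on the top four eigenvalues of the covariance matrix and on no others. In particular, it is not determined by the eigengap, and a very dominant first eigenvalue increases it.

### A. Relation to Prior Work

Decentralized power methods for batch data are studied in [5], [6], and [5] needs a number of rounds per iteration that is independent of the accuracy. Stochastic schemes that average their iterates can attain the centralized asymptotic variance, conditionally on convergence [7]. These results do not cover a recursion that averages only its corrections.

The closest work concerns two special cases of the mean dynamics of C-DIEGO. Under exact averaging, these dynamics are Altafini's multiagent Oja flow, which reaches the dominant eigenvector from almost every initial condition [8], [9]. For an identity covariance matrix, they are the consensus flow on a sphere. Markdahl, Thunberg, and Gonçalves proved that this flow synchronizes almost globally on every connected graph when the ambient dimension is at least three [10]; see also [11]. We allow a general network and a general covariance matrix with an eigengap at the same time.

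Several of our tools are borrowed. Testing a Hessian with projected constant vectors is the method of [10] and of Leung's work on harmonic maps [12]. Our counterexamples adapt three familiar patterns: magnetic domain walls, twisted states on a ring [13], and skyrmions, which anisotropy can stabilize on a spherical shell [14]. The last construction uses a rigidity theorem of Bernand-Mantel, Muratov, and Simon [15], [16]. The passage from critical points to iterates adapts arguments from [17]–[19].

### B. Our Contributions

Our main contribution is Theorem 1, which gives matching upper and lower bounds on the number of rounds needed for almost sure convergence from independent initial vectors. Its constants do not depend on the dimension or the network size, and its lower bound holds for each individual covariance matrix. Our second contribution is Theorem 2, which computes the asymptotic error. It shows that C-DIEGO attains the rate $1/\sqrt{Nt}$ with neither a common start nor a growing number of rounds. Both theorems are asymptotic in $t$, and we do not claim finite-sample bounds.

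### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm. We also write $\|x\|_\Sigma^2=x^T\Sigma x$ and $\mathcal N(x)=x/\|x\|$. For a configuration $v=(v_1,\dots,v_N)$, we put $(Av)_i=\sum_jA_{ij}v_j$. The positive constants $c,C$ may change between occurrences, and symbols introduced in a proof are local to it.

Sec. II sets up the problem, Sec. III gives the results, Sec. IV works out examples, and Sec. V concludes. The supporting proofs are in Appendices A–D.

## II. Problem Formulation

The network has a symmetric, doubly stochastic weight matrix $W$ with $\mu_W=\|W-\frac1N\mathbf 1\mathbf 1^T\|_2<1$. Its relaxation time is $T_{rel}=1/\log(1/\mu_W)$, which is at most a constant times its total-variation mixing time. Put

$$A=W^{T_c},\qquad \mu=\mu_W^{T_c}=e^{-T_c/T_{rel}}.$$

Node $i$ receives $x_{i,t}\in\mathbb R^d$ at time $t$. The samples are i.i.d. with mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ satisfy $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and $\lambda_2>0$, with orthonormal eigenvectors $q_k$. We set $\lambda_k=0$ for $k>d$ and define

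$$\Lambda=\lambda_1-\lambda_2,\quad g_k=1-\frac{\lambda_k}{\lambda_1},\quad \kappa=\min\{\sqrt{g_3},g_4\},\quad \Gamma=\log\frac{\lambda_1}{\lambda_2}+\kappa .$$

With $X_{i,t}=x_{i,t}x_{i,t}^T$ and fixed gains $\omega_i>0$, we study the recursion

$$v_{i,t}=\mathcal N\Big(v_{i,t-1}+\alpha_t\,\omega_i\sum_jA_{ij}X_{j,t}v_{j,t-1}\Big),\qquad \alpha_t=\frac{\alpha}{\beta+t}.\tag{1}$$

C-DIEGO is the case $\omega_i=1/(NA_{i1})$, after a factor $N$ is absorbed into $\alpha$. That choice requires $A_{i1}>0$ for all $i$, whereas $\omega_i=1$ is always available. We assume the following, of which the first two are as in [4].

- **A1:** $\|X_{i,t}\|_2\le r$ almost surely.
- **A2:** $\|\mathbb E(X_{i,t}-\Sigma)^2\|_2\le\sigma^2$.
- **A3:** $\alpha>0$ and $\beta\ge2\alpha r\,\omega_{\max}$.
- **A4:** The vectors $v_{i,0}$ are uniform on the unit sphere and independent of each other and of the data.

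## III. Main Results

### A. Convergence Analysis

**Theorem 1.** *Assume **A1**–**A4**.*

*(i) If $T_c\ge300\,\Gamma\,T_{rel}$, then almost surely either all nodes converge to $q_1$ or all nodes converge to $-q_1$.*

*(ii) There is an absolute constant $c_0>0$ with the following property. For every $\Sigma$ and every $T_c\ge1$, there is a weight matrix $W$ with positive entries and $T_c\ge c_0\,\Gamma\,T_{rel}$ such that*

$$\Pr\Big(\max_i\lim_{t\to\infty}\sin\angle(v_{i,t},q_1)\ge\tfrac34\Big)>0 .$$

*This holds for every admissible data distribution with covariance $\Sigma$, all gains, every $\alpha$, and all sufficiently large $\beta$.*

The worst-case number of rounds is therefore of order $\Gamma T_{rel}$. The failure in (ii) is more than a disagreement about signs, since a node learns the wrong line. Because $W$ has positive entries, (ii) also applies with the original gains of C-DIEGO.

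The proof studies the function

$$F(v)=\tfrac12\sum_{i,j}A_{ij}\,v_i^T\Sigma v_j,\qquad v\in(\mathbb S^{d-1})^N .$$

A critical point is called *second-order* if the Riemannian Hessian of $F$ there is negative semidefinite. The first lemma connects $F$ to the algorithm.

**Lemma 1.** *(a) Almost surely, $v_t$ converges to a second-order critical point of $F$.*

*(b) Let $v^*$ be a local maximizer of $F$ and let $\epsilon>0$. For all sufficiently large $\beta$, with positive probability $\|v_t-v^*\|\le\epsilon$ for all $t$.*

The second lemma rules out unwanted limits.

**Lemma 2.** *Suppose that*

$$1-\mu>84\kappa\qquad\text{or}\qquad\mu\le\frac{\lambda_2}{9\lambda_1}.\tag{2}$$

*Then the only second-order critical points of $F$ are $\pm(q_1,\dots,q_1)$.*

The third lemma shows that unwanted limits do occur when consensus is weaker.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for every $\Sigma$ and $T_c\ge1$, some $W$ with positive entries satisfies $\log(1/\mu)\ge c_0\Gamma$ and gives $F$ a local maximizer $v^*$ with $\min_i|q_1^Tv_i^*|\le0.6$.*

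These lemmas are proved in Appendices A, B, and C, respectively.

*Proof of Theorem 1.* Suppose that (2) fails. If $\kappa\le1/120$, then $\mu\ge0.3$ and $\log(1/\mu)\le(1-\mu)/\mu\le280\kappa$. If $\kappa>1/120$, then

$$\log(1/\mu)<\log(\lambda_1/\lambda_2)+\log9<\log(\lambda_1/\lambda_2)+264\kappa .$$

In both cases $T_c/T_{rel}<300\Gamma$. So the hypothesis of (i) implies (2), and (i) follows from Lemmas 1(a) and 2. For (ii), apply Lemma 1 with $\epsilon=0.05$ to the maximizer of Lemma 3. ■

### B. Convergence Rate

Let $\Omega=\operatorname{diag}(\omega_i)$. For $k\ge2$, put $B_k=\alpha\Omega(\lambda_1I-\lambda_kA)$ and $\sigma_k^2=\operatorname{Var}(q_k^TX_{i,t}q_1)$.

**Theorem 2.** *Assume **A1**–**A4**, condition (2), and $2\alpha\omega_{\min}\Lambda>1$. Then $t\sin^2\angle(v_{i,t},q_1)$ converges in distribution to a random variable with mean*

$$\mathcal V_i=\alpha^2\sum_{k=2}^d\sigma_k^2\int_0^\infty e^{s}\,\|e_i^Te^{-sB_k}\Omega A\|^2\,ds\ \le\ \frac{\alpha^2\omega_{\max}^2\sigma^2}{2\alpha\omega_{\min}\Lambda-1}\Big(\frac1N+\mu^2\Big).\tag{3}$$

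The proof is in Appendix D. For C-DIEGO itself, take

$$T_c\ge T_{rel}\log\max\{2N,\ 9\lambda_1/\lambda_2\},\qquad \alpha=\frac{3}{2\Lambda}.$$

Then (2) holds, and $|A_{i1}-1/N|\le\mu\le1/(2N)$ gives $\omega_i\in[2/3,2]$. Hence $\mathcal V_i\le12\sigma^2/(N\Lambda^2)$ at every node.

## IV. Examples

### A. Dependence on the Spectrum

The table evaluates the threshold for small $\epsilon$. The first three spectra have the same eigengap.

| $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ | Order of the worst-case number of rounds |
|---|---|
| $(1,\,1-\epsilon,\,1-\epsilon,\,1-\epsilon)$ | $\epsilon\,T_{rel}$ |
| $(1,\,1-\epsilon,\,1-\epsilon,\,1/2)$ | $\sqrt\epsilon\,T_{rel}$ |
| $(1,\,1-\epsilon,\,1/2,\,1/2)$ | $T_{rel}$ |
| $(1,\,\epsilon,\,\epsilon,\,\epsilon)$ | $\log(1/\epsilon)\,T_{rel}$ |

### B. One Round with Shifted Corrections

The proofs use only that the $X_{i,t}$ are bounded i.i.d. symmetric matrices with mean $\Sigma\succeq0$. They therefore apply to $X_{i,t}+sI$, with $r+s$ in place of $r$. This shift adds a weak averaging of the estimates and leaves $\Lambda$ and the $\sigma_k$ unchanged.

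Take $d\ge4$, $T_c=1$, $\omega_i=1$, $\alpha=1/\Lambda$, and $s=(84+N)\lambda_1/(1-\mu_W)$. The shifted $g_4$ is less than $\lambda_1/s$, so (2) holds. Diagonalize $A$ in (3). The constant eigenvector contributes at most $\sigma^2/(N\Lambda^2)$, and the others together contribute at most $\sigma^2/(2N\Lambda^2)$. Thus one round per sample gives almost sure convergence and the asymptotic rate $1/\sqrt{Nt}$ on every network.

## V. Conclusion

Averaging Oja corrections is enough to bring independently initialized nodes into agreement. In the worst case over weight matrices, it takes order $\Gamma T_{rel}$ rounds per iteration. The best constants, the threshold for particular graph families, and finite-sample guarantees remain open.

## Appendix A: Proof of Lemma 1

Constants in this appendix do not depend on $t$ or $\beta$. Write $\tau_t=\beta+t$ and $X_t=(X_{j,t})_j$.

*Step 1: Removing the noise.* For a tuple $Y$ of small matrices, let

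$$\Psi_Y(v)_i=\mathcal N\Big(v_i+\omega_i\sum_jA_{ij}Y_jv_j\Big),$$

so that $v_t=\Psi_{\alpha_tX_t}(v_{t-1})$. The mean drift $b(v)_i=\omega_i(I-v_iv_i^T)\Sigma(Av)_i$ is the gradient of $F$ for the metric $\sum_i\|u_i\|^2/\omega_i$.

Let $R_t=\sum_{s>t}\alpha_s(X_s-\Sigma)$, with $\Sigma$ subtracted from each component. Hoeffding's inequality gives

$$\Pr(\|R_t\|>\tau_t^{-1/3})\le C\exp(-c\tau_t^{1/3}).$$

So almost surely $\|R_t\|\le\tau_t^{-1/3}$ for all large $t$. For large $\beta$, this bound holds for all $t\ge0$ with probability at least $1/2$.

For small $R$, the map $\Psi_R$ is a diffeomorphism close to the identity. Put $y_t=\Psi_{R_t}(v_t)$. Then $y_t$ is the image of $y_{t-1}$ under

$$\Psi_R\circ\Psi_{aX}\circ\Psi^{-1}_{R+a(X-\Sigma)},\qquad (a,R,X)=(\alpha_t,R_t,X_t).$$

This map is smooth in all its arguments and is the identity at $a=0$. Its $a$-derivative at $a=0$, $R=0$ is $b$. Taylor's theorem gives

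$$y_t=y_{t-1}+\alpha_t\big(b(y_{t-1})+\varepsilon_t(y_{t-1})\big),\qquad\|\varepsilon_t\|_{C^1}\le C\tau_t^{-1/3},\tag{4}$$

both in ambient coordinates and in any fixed chart. The maps $\varepsilon_t$ depend only on the data.

*Step 2: Convergence.* Let $b_t=\|b(y_{t-1})\|+\tau_t^{-1/3}$. By (4), $\|y_t-y_{t-1}\|\le C\alpha_tb_t$ and

$$F(y_t)-F(y_{t-1})\ge c\alpha_t\|b(y_{t-1})\|^2-C\alpha_t\tau_t^{-2/3}.$$

For large $K$, the sequence $G_t=F(y_t)-K\tau_t^{-2/3}$ therefore satisfies $G_t-G_{t-1}\ge c\alpha_tb_t^2$.

Fix a value $F^*$. Since $F$ is analytic on a compact manifold, the Łojasiewicz inequality gives $\vartheta\in[1/2,1)$ with $|F(y)-F^*|^\vartheta\le C\|b(y)\|$ whenever $F(y)$ is near $F^*$. Put $\Delta_t=F^*-G_t$. If $F(y_{t-1})$ is near $F^*$ and $\Delta_t\ge0$, then $\Delta_{t-1}^\vartheta\le Cb_t$. Concavity then gives

$$\Delta_{t-1}^{1-\vartheta}-\Delta_t^{1-\vartheta}\ge c\alpha_tb_t\ge c\|y_t-y_{t-1}\|.\tag{5}$$

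Take $F^*=\lim G_t$ and sum (5). It follows that $y_t$ converges, and hence so does $v_t$. The limit is critical because $\sum\alpha_tb_t<\infty=\sum\alpha_t$.

*Step 3: Part (b).* Take $F^*=F(v^*)$. Shrink $\epsilon$ so that $F\le F^*$ and the Łojasiewicz inequality both hold within distance $\epsilon$ of $v^*$. Let $\beta$ be large, and suppose the bound on $R_t$ holds for all $t\ge0$.

Then (5) applies up to and including the first exit of $y_t$ from the ball of radius $\epsilon/2$ about $v^*$. The distance traveled until then is at most $C\Delta_0^{1-\vartheta}$. If $v_0$ lies in a small fixed ball about $v^*$ and $\beta$ is large, both this distance and $\|y_0-v^*\|$ are less than $\epsilon/4$. So there is no exit, and (b) follows from **A4**.

*Step 4: Avoiding other critical points.* Let $v^*$ be critical but not second-order. In a chart that is orthonormal at $v^*$ for the above metric, $H=Db(v^*)$ is symmetric and has a smallest positive eigenvalue $\lambda$. Split vectors as $z=z^++z^-$ along the positive and nonpositive eigenspaces of $H$. On a small closed ball $\mathcal B$ about $v^*$, chosen independently of the data, $\|Db+D\varepsilon_t-H\|_2\le\lambda/8$ for all large $t$.

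Fix the data, and let $z_t$ be the difference of two solutions of (4) that stay in $\mathcal B$ from a large time $t_0$ on. If $\|z_{t-1}^-\|\le\|z_{t-1}^+\|$, then

$$\|z_t^+\|\ge(1+\tfrac34\lambda\alpha_t)\|z_{t-1}^+\|,\qquad\|z_t^-\|\le(1+\tfrac14\lambda\alpha_t)\|z_{t-1}^+\|.$$

So a nonzero difference with $z^-_{t_0}=0$ would grow without bound. The closed set of values $y_{t_0}$ whose future stays in $\mathcal B$ thus meets each translate of the positive eigenspace at most once. It is therefore a null set.

Each map $\Psi_{\alpha_tX_t}$ is a local diffeomorphism. To see this, take a tangent vector $u$ with $\|u_i\|=\max_j\|u_j\|=1$. By **A3**, the update rotates $v_i$ by at most $30^\circ$. The component of $u_i$ orthogonal to the updated vector then has length at least $\sqrt3/2$, while the derivative of the correction has length at most $1/2$. So the image of $u$ is nonzero.

Preimages of null sets under these maps are therefore null. Countably many balls $\mathcal B$ and times $t_0$ cover all cases, so **A4** and Fubini's theorem prove (a). ■

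## Appendix B: Proof of Lemma 2

Scale so that $\lambda_1=1$. Let $\langle\cdot\rangle$ denote the uniform average over nodes. For expressions involving two nodes $i,j$, it denotes the average with weights $A_{ij}/N$.

Let $v$ be a second-order critical point. Then $\Sigma(Av)_i=h_iv_i$ for scalars $h_i$. Moreover, the symmetric bilinear form

$$Q(u,u')=\langle h\,u^Tu'\rangle-\langle u_i^T\Sigma u_j'\rangle$$

satisfies $Q(u,u)\ge0$ whenever $u_i\perp v_i$ for all $i$.

The matrix $S=\langle v_iv_j^T\rangle$ is symmetric, and so is $\Sigma S=\langle hvv^T\rangle$. Hence $S$ commutes with $\Sigma$, and we may choose the $q_k$ to diagonalize both. Let $p_k(i)=q_k^Tv_i$, so that $hp_k=\lambda_kAp_k$. Choose the sign of $q_1$ so that $\langle p_1\rangle\ge0$, and put

$$f=1-p_1,\qquad V=1-\|\langle v\rangle\|^2=\sum_k\operatorname{Var}(p_k).$$

Define $m_k=\langle p_k^2\rangle$, $S_k=\langle p_kAp_k\rangle$, and the nonnegative quantities

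$$D_k=m_k-S_k=\tfrac12\langle(p_k(i)-p_k(j))^2\rangle,\qquad E_k=\lambda_kD_k+g_km_k,$$

$$H_k=\tfrac12\big\langle(p_k(i)-p_k(j))^2(1-v_i^T\Sigma v_j)\big\rangle,\qquad E=\sum_kE_k=1-\langle h\rangle .$$

Both $D_k$ and $m_k$ are at least $(1-\mu)\operatorname{Var}(p_k)$, so

$$E\ge(1-\mu)V.\tag{6}$$

*Step 1: Rotations.* For $k\ge2$, the field $R_k=p_1q_k-p_kq_1$ is tangent. The first-order equations give, for every $u$,

$$Q(R_k,u)=g_k\big\langle(Ap_1)\,q_k^Tu+(Ap_k)\,q_1^Tu\big\rangle.\tag{7}$$

In particular $Q(R_k,R_k)=g_k(S_1-S_k)\ge0$, so $S_1$ is the largest eigenvalue of $S$. For unit $x$ we have $|x^TSx-(x^T\langle v\rangle)^2|\le V$. Thus $\langle p_1\rangle^2+V\ge S_1\ge1-2V$, and

$$\langle f^2\rangle\le2\langle f\rangle\le2(1-\langle p_1\rangle^2)\le6V.\tag{8}$$

It therefore suffices to prove $V=0$.

*Step 2: The main inequality.* We claim that, for $1\le k\le d$,

$$E+H_k\le3E_k+2g_k\langle f^2\rangle.\tag{9}$$

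The field $u_k=q_k-p_kv$ is tangent. The first-order equations give

$$Q(q_k,q_k)=g_k-E,\qquad Q(q_k,p_kv)=-\lambda_kD_k,\qquad Q(p_kv,p_kv)=D_k-H_k .$$

Hence $Q(u_k,u_k)=g_k-E+(2\lambda_k+1)D_k-H_k$, which proves (9) for $k=1$.

For $k\ge2$ we test with $u_k-R_k$, which vanishes at nodes equal to $q_1$. By (7),

$$0\le Q(u_k-R_k,u_k-R_k)=-E-H_k+(2\lambda_k+1)D_k+g_kZ_k,$$

where

$$\begin{aligned}Z_k&=1+S_1-S_k-2\langle p_1\rangle+2\langle p_k^2Ap_1\rangle+2\langle p_1p_kAp_k\rangle\\&=\langle fAf\rangle+3m_k-D_k-2\big\langle f_i\,p_k(j)\,(p_k(i)+p_k(j))\big\rangle .\end{aligned}$$

We have $\langle fAf\rangle\le\langle f^2\rangle$, $-2y(x+y)\le x^2/2$, and $p_k^2\le1-p_1^2\le2f$. Therefore $Z_k\le3m_k-D_k+2\langle f^2\rangle$. Since $2\lambda_k+1-g_k=3\lambda_k$, this proves (9).

*Step 3: The case $1-\mu>84\kappa$.* If $d\ge4$, summing (9) over $k\le4$ gives

$$E\le6g_4\langle f^2\rangle.\tag{10}$$

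If $d\ge3$, summing over $k\le3$ gives

$$H_1+H_2+H_3+3\sum_{k\ge4}E_k\le4g_3\langle f^2\rangle .$$

Since $D_k\le2m_k$, we have $H_k\le2D_k\le4E_k$. It follows that

$$\big\langle(1-v_i^Tv_j)(1-v_i^T\Sigma v_j)\big\rangle=\sum_kH_k\le\tfrac{16}3g_3\langle f^2\rangle .$$

Let $\theta_i=\angle(v_i,q_1)$ and $s_i=\sqrt{f_i}=\sqrt2\sin(\theta_i/2)$. Each factor on the left is at least $1-\cos(\theta_i-\theta_j)\ge(s_i-s_j)^2$. Using (9) with $k=1$, the Cauchy–Schwarz inequality, and $\langle(s_i+s_j)^4\rangle\le16\langle f^2\rangle$, we obtain

$$E\le3D_1=\tfrac32\big\langle(s_i-s_j)^2(s_i+s_j)^2\big\rangle\le8\sqrt{3g_3}\,\langle f^2\rangle.\tag{11}$$

Because $\kappa<1$, the index attaining the minimum in $\kappa$ is at most $d$. So (10) or (11) gives $E\le14\kappa\langle f^2\rangle$. By (6) and (8), $(1-\mu)V\le84\kappa V$, and hence $V=0$.

*Step 4: The case $\mu\le\lambda_2/9$.* Suppose $V>0$. Write $h_iv_i=b+\varepsilon_i$ with $b=\Sigma\langle v\rangle$. Then $\langle\varepsilon\rangle=0$ and $\langle\|\varepsilon\|^2\rangle\le\mu^2V$.

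Testing $Q$ at a single node shows $h_i\ge0$. So $|h_i-\|b\||\le\|\varepsilon_i\|$, which gives $\big\|\|b\|v_i-b\big\|\le2\|\varepsilon_i\|$. Squaring and averaging yields $\|b\|^2V\le4\mu^2V$. Therefore $\langle h^2\rangle\le5\mu^2$.

Choose $k\in\{1,2\}$ with $x=1-m_k\ge1/2$. Then $\langle\|u_k\|^2\rangle=q_k^T\langle u_k\rangle=x$, and $\|u_k\|\le1$ at every node. Hence

$$0\le Q(u_k,u_k)\le\mu\sqrt{5x}-\lambda_2x^2+\mu x .$$

This gives $\lambda_2\le(\sqrt{40}+2)\mu$, contradicting $\mu\le\lambda_2/9$. ■

## Appendix C: Proof of Lemma 3

Again let $\lambda_1=1$. Consider an irreducible Markov generator $-L$ on a finite set of *classes*, reversible with respect to a rational probability vector $\pi$. Put $P=e^{-L}$ and

$$\Phi(y)=\sum_{a,b}\pi_aP_{ab}\,y_a^T\Sigma y_b .$$

A *trap* is such a chain together with a local maximizer $y$ of $\Phi$ over unit vectors, such that every multiplier $h_a=y_a^T\Sigma(Py)_a$ is positive and some class has $|q_1^Ty_a|\le0.6$. Its *gap* is the smallest nonzero eigenvalue of $L$.

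A trap yields a network for every $T_c$. Give class $a$ exactly $n_a=N\pi_a$ nodes, and set $W_{ij}=(e^{-L/T_c})_{ab}/n_b$ for $i$ in class $a$ and $j$ in class $b$. Then $W$ is positive, symmetric, and stochastic. Also $A_{ij}=P_{ab}/n_b$, and $\log(1/\mu)$ equals the gap.

We have $2F(v)/N=\Phi(\bar v)$, where $\bar v_a$ is the mean of $v$ over class $a$. Since $h_a>0$, the function $\Phi$ increases with each radius $\|\bar v_a\|\le1$ near $y$. Hence $\Phi(\bar v)\le\Phi((\mathcal N(\bar v_a))_a)\le\Phi(y)$ nearby. Assigning $y_a$ to every node of class $a$ thus gives a local maximizer of $F$.

We construct the following traps, in which $M$ and $K$ are absolute constants:

1. a trap with gap at least $\frac13\log(1/\lambda_2)$, for every $\Sigma$;
2. a trap with gap $g_3/M$, when $g_3\ge M^2g_2$;
3. a trap with gap at least $\kappa/K$, when $\kappa\ge Kg_3$.

Since $\log(1/\lambda_2)\ge g_2$, the first two always provide a gap of at least $cg_3$. All three then provide a gap of at least $c\kappa$. The best of them has gap at least $c_0\Gamma$, which proves the lemma.

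We will use the following facts, with inner products taken in $L^2(\pi)$ and $y^k=q_k^Ty$:

$$1-\Phi(y)=\sum_k\Big(g_k\|y^k\|_\pi^2+\lambda_k\langle y^k,(I-P)y^k\rangle_\pi\Big),\qquad L-\tfrac12L^2\preceq I-P\preceq L.\tag{12}$$

Note also that $h_a>0$ whenever $P_{aa}\ge3/4$ and $\|y_a\|_\Sigma^2>1/3$.

### 1) A domain wall

Use five classes $H_\pm,I_\pm,Z$, with masses proportional to $n^2,n^2,n,n,1$ and vectors $x_\pm,y_\pm,z$. The rates are as follows.

- $H_+$ and $H_-$ jump to each other at rate $\frac14\log(1/\lambda_2)$.
- $I_\pm$ jumps to $I_\mp$ at rate $R$, to $H_\pm$ at rate $R(1+\tau)/2$, and to $H_\mp$ at rate $R(1-\tau)/2$.
- $Z$ jumps to each of $I_\pm$ at rate $R$.

The reverse rates are fixed by reversibility and are $\mathcal O(1/n)$. As $n\to\infty$, the eigenvalues of $L$ tend to $0,\frac12\log(1/\lambda_2),R,2R,3R$. So the gap is as claimed for large $R$ and $n$.

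Group each term of $\Phi$ under its lighter class. Up to normalization,

$$\Phi=n^2\Phi_0(x)+n\Phi_1(x,y)+\Phi_2(x,y,z),$$

and each $\Phi_j$ converges uniformly to a limit $\bar\Phi_j$ as $n\to\infty$. The point $x^*=(q_1,-q_1)$ is a strict local maximizer of $\bar\Phi_0$, because its multipliers equal $\sqrt{\lambda_2}>\lambda_2$. Solving the limiting chain gives

$$\bar\Phi_1(x^*,y)=\tfrac12e^{-R}\|y_++y_-\|_\Sigma^2+\tfrac12e^{-3R}\|y_+-y_-\|_\Sigma^2+2b\,q_1^T(y_+-y_-),$$

$$\bar\Phi_2(x^*,y,z)=2(e^{-R}-e^{-2R})\,z^T\Sigma(y_++y_-)+e^{-2R}\|z\|_\Sigma^2,$$

where $b=\tau R\int_0^1e^{-3Rt}\lambda_2^{(1-t)/2}dt$.

Let $\chi_0\in(0,\pi/2)$ satisfy $\sin^2\chi_0=\lambda_2/2$. For large $R$ we can choose $\tau\in(0,1)$ so that $b=e^{-R}\lambda_2\cos\chi_0$. Write $\angle(y_+,q_1)=\chi+\xi$ and $\angle(y_-,-q_1)=\chi-\xi$. For fixed angles, $\lim_{R\to\infty}e^R\bar\Phi_1(x^*,y)$ is largest exactly when the components of $y_\pm$ orthogonal to $q_1$ point in a common direction in the $\lambda_2$-eigenspace. Its value is then

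$$2\sin^2\chi\,(\sin^2\xi+\lambda_2\cos^2\xi)+4\lambda_2\cos\chi_0\cos\chi\cos\xi .$$

This function is critical at $(\chi_0,0)$, with Hessian $\operatorname{diag}(-2\lambda_2^2,-2\lambda_2)$.

Now maximize $\Phi$ with $x$ in a small closed neighborhood of $x^*$, $(\chi,\xi)$ in a small closed neighborhood of $(\chi_0,0)$, and $z$ free. Let $n\to\infty$ and then $R\to\infty$. Optimality in $x$, $y$, and $z$, in that order, shows that every limit of maximizers satisfies

$$x=x^*,\qquad y_\pm=\pm\cos\chi_0\,q_1+\sin\chi_0\,q,\qquad z=q,$$

for some unit $\lambda_2$-eigenvector $q$. The quantities $h_{H_\pm}$, $e^Rh_{I_\pm}$, and $e^Rh_Z$ tend to $\sqrt{\lambda_2}$, $\lambda_2$, and $2\lambda_2\sin\chi_0$. For large $R$ and then large $n$, the maximizers are therefore interior, have positive multipliers, and satisfy $|q_1^Tz|\le0.6$.

### 2) A twisted ring

Take six classes of equal mass on a cycle, with rate $\theta=g_3/M$ to each neighbor. The gap is $\theta$, and the largest eigenvalue of $L$ is $4\theta$. Let $w_a$ be the projection of $y_a$ onto $\operatorname{span}(q_1,q_2)$, and let $D(w)=\sum_a\|w_a-w_{a+1}\|^2$. Let $\mathcal H$ be the set of regular unit hexagons in this plane, listed counterclockwise.

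For unit vectors near $\mathcal H$, we have $D=\sum_a(2-2\cos\delta_a)$, where the angles $\delta_a$ sum to $2\pi$. Each summand is strictly convex near $\pi/3$. So for some absolute $\epsilon\in(0,0.1)$, $D>6$ on all unit configurations at distance exactly $\epsilon$ from $\mathcal H$. By compactness, there is an absolute $M\ge8$ such that

$$(1-3/M)D(w)+M\sum_a(1-\|w_a\|^2)>6+6/M$$

whenever all $\|w_a\|\le1$ and $\operatorname{dist}(w,\mathcal H)=\epsilon$.

Suppose $g_3\ge M^2g_2$. By (12), $6(1-\Phi)/\theta$ is always at least the left side above, and it is at most $6+6/M$ on $\mathcal H$. So the maximum of $\Phi$ over $\operatorname{dist}(w,\mathcal H)\le\epsilon$ is attained in the interior. Its multipliers are positive by the remark after (12). Every regular hexagon has a vertex with first coordinate at most $1/2$ in absolute value, so this maximizer is a trap.

### 3) A skyrmion

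Here the estimates wrap once around a two-dimensional sphere. We use the following result.

**Proposition 1** ([15]; [16, Theorem 1.1])**.** *There is an absolute constant $C_0$ such that, for every $u\in W^{1,2}(\mathbb S^2,\mathbb S^2)$ of degree one, some Möbius map $\psi$ satisfies*

$$\int|\nabla(u-\psi)|^2\le C_0\,\delta(u),\qquad \delta(u):=\int|\nabla u|^2-8\pi .$$

Suppose that no absolute $K$ works. Then there is a sequence of covariance matrices, indexed by $n$, with $\kappa\ge ng_3$ and no trap of gap at least $\kappa/n$. Passing to a subsequence, assume $g_2/g_3\to s\in[0,1]$. We obtain a contradiction by constructing traps of gap at least $c\kappa$ for all large $n$, with $c$ independent of $n$. Since $g_3\to0$, we have $d\ge3$, and we identify $\operatorname{span}(q_1,q_2,q_3)$ with $\mathbb R^3$.

Let $\mathcal T$ be the surface of a regular tetrahedron with unit edges. It is the quotient of a flat torus, tiled by eight unit triangles, by $z\mapsto-z$. The Weierstrass function gives a conformal homeomorphism $\phi:\mathcal T\to\mathbb S^2$ whose lift to the torus is smooth. By conformal invariance, Proposition 1 holds on $\mathcal T$ with $\psi\circ\phi$ in place of $\psi$. The Poincaré and Sobolev inequalities hold on $\mathcal T$ by lifting. We also use the standard fact that a sequence of Möbius maps leaving every compact set has a subsequence converging almost everywhere to a constant.

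*Step 1: A density that pins the Möbius maps.* Let $\Pi(x)=\sum_ks_kx_k^2$ with $(s_1,s_2,s_3)=(0,s,1)$. Let $U_0(\psi)$ be the average of $\Pi\circ\psi$ over the eight points $(\pm x_1,\pm x_2,\pm x_3)$, where

$$(x_1^2,x_2^2,x_3^2)=\begin{cases}(0.45,\,0.35,\,0.2),&s\le1/4,\\(0.7,\,0.2,\,0.1),&s>1/4.\end{cases}$$

The Lie algebra of the Möbius group is spanned by the three fields $e_k-x_kx$ and the three coordinate rotations. Conjugation by coordinate sign changes preserves $U_0$ and acts on these six fields by distinct nontrivial characters. So in exponential coordinates the identity is critical for $U_0$, and the Hessian there is diagonal. Differentiating twice along the six flows gives its entries:

$$2(1-3x_k^2)(s_k-\Pi(x))\quad(k=1,2,3),\qquad 2(s_k-s_j)(x_j^2-x_k^2)\quad(j<k).$$

All of them are positive, except that one rotation entry vanishes when $s\in\{0,1\}$. That rotation preserves $\Pi$. Let $\mathcal R$ be the group it generates, or the trivial group if $0<s<1$. Then $U_0(\psi)>U_0(\mathrm{id})$ for all $\psi\notin\mathcal R$ near $\mathcal R$.

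Put $\operatorname{dist}(u)=\min_{O\in\mathcal R}\|u-O\phi\|_{L^2}$. Fix a small $\epsilon>0$, less than a quarter of the $L^2$ distance from $\phi$ to the constant maps. The Möbius maps with $\operatorname{dist}(\psi\circ\phi)=\epsilon$ form a compact set near $\mathcal R$ and disjoint from it. Pull the eight-point measure back to $\mathcal T$ and approximate it weakly by a positive continuous probability density $\nu$. Then $U(u)=\int\Pi(u)\,\nu$ satisfies, for some $b>0$,

$$U(\psi\circ\phi)\ge U(\phi)+b\qquad\text{whenever }\operatorname{dist}(\psi\circ\phi)=\epsilon.\tag{13}$$

*Step 2: The chain.* Let $M$ now denote a large constant to be fixed. The constants $c,C$ below do not depend on $M$ or $n$, and the estimates hold once $n$ is large in terms of $M$. Set

$$1/\ell=\big\lfloor\sqrt{\kappa/g_3}\big\rfloor,\qquad\theta=\kappa/M,\qquad\gamma=g_3/\theta .$$

The two inequalities $\kappa^2\le g_3$ and $\kappa\le g_4$ give

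$$\theta\le\ell^2/M,\qquad g_4/\theta\ge M .$$

Also $\ell\to0$, $\gamma/\ell^2\to M$, and $g_3=o(\ell^2)$.

Subdivide $\mathcal T$ into equilateral triangles of side $\ell$, and take the vertices as classes. Choose rational weights $\pi_a$ equal to $1+o(1)$ times the $\nu$-mass of the Voronoi cell of $a$, so that $\pi_a\asymp\ell^2$. Let $a$ jump to each neighbor at rate $\theta/(\sqrt3\pi_a)$. Identifying vertex functions with their piecewise linear interpolants, we have

$$\langle f,Lf\rangle_\pi=\frac\theta{\sqrt3}\sum_{\text{edges }ab}(f_a-f_b)^2=\theta\int|\nabla f|^2 .$$

By the Poincaré inequality, the gap is at least $c\theta$. Moreover, $L$ has norm at most $C/M$ on $L^2(\pi)$, and $P_{aa}\ge3/4$ for large $M$.

Let $J=(1-\Phi)/\theta$. Let $w_a$ be the projection of $y_a$ onto $\mathbb R^3$, and define

$$\zeta=\sum_a\pi_a(1-\|w_a\|^2),\qquad U_n(w)=\sum_a\pi_a\Big(\frac{g_2}{g_3}w_{a,2}^2+w_{a,3}^2\Big).$$

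By (12),

$$J\ge\lambda_3\Big(\int|\nabla w|^2-\frac{\|Lw\|_\pi^2}{2\theta}\Big)+M\zeta+\gamma U_n(w).\tag{14}$$

The interpolant $\phi_\ell$ of $\phi$ has error $\mathcal O(\ell^2)$ and gradient error $\mathcal O(\ell)$. Integration by parts gives

$$\int|\nabla\phi_\ell|^2-8\pi=\int|\nabla(\phi_\ell-\phi)|^2-2\int\Delta\phi\cdot(\phi_\ell-\phi)\le C\ell^2 .$$

Hence, again by (12),

$$J(\phi_\ell)\le8\pi+C\ell^2+\gamma\,(U(\phi)+o(1)).\tag{15}$$

*Step 3: A constrained minimizer.* Write the interpolant as $w=\rho u$ with $\rho=\|w\|\le1$. Minimize $J$ over the compact set of $y$ satisfying

$$\min\rho\ge1-\eta,\qquad\deg u=1,\qquad\delta(u)\le\eta,\qquad\operatorname{dist}(u)\le\epsilon,\tag{16}$$

where $\eta\le1/(8C_0)$ is a small constant independent of $M$. This set contains $\phi_\ell$ for large $n$. At a minimizer, (14), (15), and the bound on the norm of $L$ give $\int|\nabla w|^2\le C$.

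Let $\varphi=\psi\circ\phi$ be the map that Proposition 1 assigns to $u$, and write $\delta=\delta(u)$. By the Poincaré inequality, $u-\varphi$ is within $C\sqrt\eta$ of a constant in $L^2$. For small $\eta$, the map $\varphi$ therefore stays a fixed distance from the constants. So $\psi$ lies in a fixed compact set, and the lift of $\varphi$ is bounded in $C^2$.

In barycentric coordinates $t_a$ on a triangle,

$$1-\rho^2=\sum_at_a(1-\|w_a\|^2)+\sum_{a<b}t_at_b\|w_a-w_b\|^2 .$$

Integrating gives

$$\int(1-\rho^2)\le C(\zeta+\ell^2).\tag{17}$$

Since $1-\rho^2\le2\eta$ and $|\nabla u|^2\le2|\nabla(u-\varphi)|^2+C$, it follows that

$$\begin{aligned}\int|\nabla w|^2&=\int|\nabla\rho|^2+8\pi+\delta-\int(1-\rho^2)|\nabla u|^2\\&\ge8\pi+\int|\nabla\rho|^2+\frac\delta2-C(\zeta+\ell^2).\end{aligned}\tag{18}$$

On the torus, the neighbors of a vertex come in opposite pairs. So the interpolant $\varphi_\ell$ of $\varphi$ satisfies $\|L\varphi_\ell\|_\pi\le C\theta$. Using (17) and

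$$\nabla(w-\varphi)=u\nabla\rho+\rho\nabla(u-\varphi)-(1-\rho)\nabla\varphi,$$

we get

$$\frac{\|Lw\|_\pi^2}{2\theta}\le\frac CM\int|\nabla(w-\varphi_\ell)|^2+C\theta\le\frac CM\Big(\int|\nabla\rho|^2+\delta+\zeta\Big)+C\ell^2.\tag{19}$$

Insert (18) and (19) into (14), use $\lambda_3=1-o(\ell^2)$, and compare with (15). For large $M$ this yields

$$\frac14\Big(\int|\nabla\rho|^2+\delta+\zeta\Big)+\gamma U_n(w)\le C\ell^2+\gamma\,(U(\phi)+o(1)).\tag{20}$$

Fix $M$ so large that, in addition, the constant in (20) satisfies $C/M<b$.

*Step 4: The constraints are inactive.* The right side of (20) is $\mathcal O(\ell^2)$, so $\delta\to0$. By (17) and (20), $\|1-\rho\|_{W^{1,2}}=\mathcal O(\ell)$. The Sobolev inequality then gives $\int(1-\rho)^4=\mathcal O(\ell^4)$. Since $\rho$ is $C/\ell$-Lipschitz, this integral is at least $c\ell^2\max(1-\rho)^6$. Thus $\rho\to1$ uniformly.

Every subsequence has a further subsequence along which $\psi\to\psi_\infty$ and $u$ tends in $L^2$ to $\psi_\infty\circ\phi$ plus a constant. The constant is zero, because $\|u\|=1$ and $\psi_\infty\circ\phi$ is onto. The function equal to $w_a$ on the Voronoi cell of $a$ has the same limit, since it differs from $w$ by $\mathcal O(\ell)$ in $L^2$. Dividing (20) by $\gamma$ and passing to the limit gives

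$$U(\psi_\infty\circ\phi)\le U(\phi)+C/M<U(\phi)+b .$$

By (13), $\operatorname{dist}(\psi_\infty\circ\phi)<\epsilon$.

All inequalities in (16) are therefore strict for large $n$, and the degree is locally constant. So the minimizer is a local maximizer of $\Phi$. Since $\|y_a\|_\Sigma\to1$ uniformly, its multipliers are positive. Since every limit map is continuous and onto, some class has $|q_1^Ty_a|\le0.6$. This is a trap with gap at least $c\kappa/M$, which is the required contradiction. ■

## Appendix D: Proof of Theorem 2

We use the following special case of Fabian's theorem.

**Proposition 2** ([20, Theorem 2.2])**.** *Let $z_t=(I-M_t/t)z_{t-1}+\xi_t/t+\varrho_t/t^{3/2}$. Suppose that $M_t$ and $\varrho_t$ are predictable, with $M_t\to B$ and $\varrho_t\to0$ almost surely. Suppose that $B$ is diagonalizable with real eigenvalues greater than $1/2$. Suppose that the $\xi_t$ are bounded martingale differences whose conditional covariances tend almost surely to $\Xi$. Then $\sqrt t\,z_t$ converges in distribution to a centered Gaussian with covariance $\int_0^\infty e^se^{-sB}\,\Xi\,e^{-sB^T}ds$.*

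Let $z_t$ have entries $(q_1^Tv_{i,t})(q_k^Tv_{i,t})$ for $k\ge2$ and $i\le N$. These functions form a chart near each of $\pm(q_1,\dots,q_1)$, and $v_t$ converges to one of these two points by Lemmas 1 and 2. Near either point, expanding (1) gives

$$\mathbb E[z_t\mid\text{past}]=z_{t-1}-t^{-1}\big(Bz_{t-1}+\mathcal O(\|z_{t-1}\|^2)\big)+\mathcal O(t^{-2}),\qquad B=\bigoplus_{k\ge2}B_k .$$

Absorb the quadratic term into $M_t$. Absorb the last term, and the drift at the finitely many times spent outside the charts, into $\varrho_t$.

The variables $\xi_t=t(z_t-\mathbb E[z_t\mid\text{past}])$ are bounded. Their conditional covariances have the same limit at both points, and its $k$th diagonal block is $\alpha^2\sigma_k^2\,\Omega A^2\Omega$. Each $B_k$ is similar to

$$\alpha\Omega^{1/2}(\lambda_1I-\lambda_kA)\Omega^{1/2}\succeq\alpha\omega_{\min}\Lambda I,$$

so Proposition 2 applies. The squared entries of $z_t$ at node $i$ sum to $\sin^2\theta\cos^2\theta$, where $\theta=\angle(v_{i,t},q_1)$ and $\cos^2\theta\to1$. This proves the convergence and the formula in (3).

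For the bound, note that $B_k$ has nonpositive off-diagonal entries and row sums at least $\alpha\omega_{\min}\Lambda$. So $e^{-sB_k}$ is entrywise nonnegative, with row sums at most $e^{-s\alpha\omega_{\min}\Lambda}$. Every row of $A$ has squared norm at most $1/N+\mu^2$. Finally, $\sum_{k\ge2}\sigma_k^2\le\mathbb E\|(X_{i,t}-\Sigma)q_1\|^2\le\sigma^2$. Integrating in $s$ completes the proof. ■
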